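# Near-Optimal Edge Reduction for the Clusterpath of Graph-Based Convex Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

The cost of Graph-based Convex Clustering (GCC) grows with the number of edges, and reduction techniques remove edges before a solver is called. We ask how many edges must be kept if they may be reweighted, and if the cluster centers must stay within relative error $\tau$ for every data set and along the whole clusterpath. We consider $n$ points with multiplicities in $\mathbb R^p$ and the $\ell_q$ fused regularizer, with $q$ fixed and $\tau$ below a constant. Up to polylogarithmic factors in $n$, the worst-case number of edges per point is $\min\{n,\tau^{-4}\}$ for $q\le2$, and $\min\{n,\ p^{1-2/q}\tau^{-4},\ \tau^{-2q}\}$ for $q>2$, where the last term is absent for $q=\infty$. The upper bound for $2<q<\infty$ comes from a randomized rule that runs in nearly linear time and never reads the data. For unit multiplicities and sufficiently large $n$, a second construction shows that the exponent 4 remains optimal for $q\le 2$.

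## Introduction

The GCC method (Hocking et al. 2011) gives every data point its own center and penalizes the $\ell_q$ distances between centers that are adjacent in a similarity graph. As the regularization parameter varies, the centers trace the clusterpath. Each edge contributes a non-smooth term, and there can be quadratically many edges.

Han and Zhang (2016) proposed to shrink the graph before solving. Their Eater rule, which is exact on trees, and their Cigar rule, which is inexact on cyclic graphs, contract edges whose endpoints are predicted to share a center. They treat $q=1,2,\infty$, and the solver then receives fewer points, each with a multiplicity. Contraction must be repeated for each data set and each parameter. Moreover, a correct contraction never applies to an edge between two clusters. This leaves open how many edges the clusterpath really needs.

In this paper, we answer that question for reductions that delete and reweight edges without seeing the data. For the model with multiplicities, we prove upper and lower bounds that match up to polylogarithmic factors, for every fixed $q$, every dimension and every sufficiently small error. For each finite $q$ and fixed error, nearly linearly many edges suffice in any dimension. For $q=\infty$, nearly quadratically many can be necessary. For $q\le2$, which includes the Euclidean model, we also obtain the optimal exponent with unit multiplicities when $n$ is large. These guarantees concern the centers, and the exact partition need not be preserved.

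The closest work is on sparsification (Benczúr and Karger 1996; Spielman and Teng 2011), which Sadhanala, Wang, and Tibshirani (2016) applied to graph smoothing. For $q\le2$, the regularizer is preserved within $1\pm\varepsilon$ by $O(n/\varepsilon^2)$ edges (Batson, Spielman, and Srivastava 2012). For $q>2$, the best bound we know is about $np/\varepsilon^2$ (Jambulapati et al. 2023), which gives no reduction once $p\ge n$. Row sampling for separable sums of $q$th powers (Cohen and Peng 2015; Kalman and Krauthgamer 2021) does not cover sums of norms. Our upper bounds for $q\le2$ and $q=\infty$ follow from the first two of these bounds. The upper bound for $2<q<\infty$ and the lower bounds are new. Known lower bounds of order $n/\varepsilon^2$ (Andoni et al. 2016; Carlson et al. 2019), whose counting strategy we adopt, concern cut values rather than minimizers.

## Overview on The GCC Method and Its Reductions

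Let $\mathcal G$ be a graph, not necessarily connected, with $n\ge2$ vertices, $m$ edges and weights $w_e>0$. The data matrix $\mathbf X\in\mathbb R^{n\times p}$ has one row per vertex, and vertex $i$ has a multiplicity $\mu_i>0$. For a matrix $\mathbf A$ with rows $\boldsymbol\alpha_i$, put

$$\|\mathbf A\|_\mu^2=\sum_i\mu_i\|\boldsymbol\alpha_i\|_2^2,\qquad \Omega_{\mathcal G}(\mathbf A)=\sum_{e=(u,v)}w_e\|\boldsymbol\alpha_u-\boldsymbol\alpha_v\|_q .$$

The clusterpath is

$$\mathbf A_{\mathcal G}(\mathbf X,\lambda)=\arg\min_{\mathbf A}\ \tfrac12\|\mathbf A-\mathbf X\|_\mu^2+\lambda\,\Omega_{\mathcal G}(\mathbf A).\tag{1}$$

The original model has $\mu_i=1$. Contracting a set of points produces one point whose multiplicity is the size of the set.

Throughout, $q$ is fixed and all constants may depend on it. The symbols $\tilde O$ and $\tilde\Theta$ hide a power of $\log n$, whose exponent may also depend on $q$.

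**Definition 1.** *A $\tau$-reduction of $(\mathcal G,\mu)$ in dimension $p$ is a reweighted subgraph $\mathcal H$ of $\mathcal G$ such that*

$$\|\mathbf A_{\mathcal H}(\mathbf X,\lambda)-\mathbf A_{\mathcal G}(\mathbf X,\lambda)\|_\mu\le\tau\|\mathbf X\|_\mu\quad\text{for all }\mathbf X\in\mathbb R^{n\times p}\text{ and }\lambda\ge0 .$$

Let $m^*(n,p,\tau)$ be the least number such that every $(\mathcal G,\mu)$ on $n$ vertices has a $\tau$-reduction with at most that many edges.

**Theorem 1.** *For each $q\in[1,\infty]$ there is a $\tau_0>0$ such that, for all $n\ge 2$, $p\ge1$ and $0<\tau\le\tau_0$, we have $m^*(n,p,\tau)=\tilde\Theta(n\,d^*(\tau))$, where*

$$d^*(\tau)=\begin{cases}\min\{n,\ \tau^{-4}\},&1\le q\le2,\\ \min\{n,\ p^{1-2/q}\tau^{-4},\ \tau^{-2q}\},&2<q<\infty,\\ \min\{n,\ p\,\tau^{-4}\},&q=\infty.\end{cases}$$

*The reductions giving the upper bound do not depend on $\mu$.*

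The lower bound in Theorem 1 uses unequal multiplicities. The next one does not.

**Theorem 2.** *There are absolute constants $C,\tau_0>0$ with the following property. For $0<\tau\le\tau_0$ and $n\ge\exp(C\log^2(1/\tau))$, there is an $n$-vertex graph with unit multiplicities whose $\tau$-reductions, for any $p$ and $q$, all have $\Omega\big(n\tau^{-4}/\log^{14}(1/\tau)\big)$ edges. For $q\le2$, every graph has a $\tau$-reduction with $O(n\tau^{-4})$ edges.*

The upper bounds pass through the regularizer by a standard stability estimate. All proofs are in the supplementary material below.

**Lemma 1.** *If $\varepsilon\le\frac12$ and $|\Omega_{\mathcal H}-\Omega_{\mathcal G}|\le\varepsilon\,\Omega_{\mathcal G}$ on $\mathbb R^{n\times p}$, then the reweighted subgraph $\mathcal H$ is a $\sqrt\varepsilon$-reduction for every $\mu$.*

## Graph Reduction for The $\ell_q$ Regularizer

In this section, $2\le q<\infty$, $n$ exceeds a constant, and $1\le d\le n$.

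### Halving an Expander

A *piece* is a loopless multigraph with at most $n$ vertices and $n^2$ edges, weights in $[1,2]$, minimum degree at least $d$, and conductance at least $\phi=c/\log^3n$. Here $c$ is a small constant, and degrees and conductance ignore the weights.

We draw independent uniform signs $\sigma_e$ and replace $w_e$ by $(1+\sigma_e)w_e$. Two regimes, indexed by $\kappa$, are analyzed together:

- In the *dimension-free regime*, $\kappa=q$, $\eta=d^{-1/q}$, and $\mathbf A$ has any number of columns.
- In the *$p$-dimensional regime*, $\kappa=2$, $\eta=p^{1/2-1/q}d^{-1/2}$, and $\mathbf A$ has $p$ columns.

Let $\Lambda=2\log_2n+2$. Call a matrix $\mathbf B$ *admissible* if its rows satisfy $\|\boldsymbol\beta_v\|_q\le\Lambda$ and, in the $p$-dimensional regime, have at most $p+1$ non-zero entries each. We begin with $q$th powers, which split over coordinates.

**Lemma 2.** *For a piece, with probability at least $1-n^{-20}$, every admissible $\mathbf B$ satisfies*

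$$\Big|\sum_{e=(u,v)}\sigma_ew_e\|\boldsymbol\beta_u-\boldsymbol\beta_v\|_q^q\Big|\le\tilde O(\eta)\sum_v\deg(v)\|\boldsymbol\beta_v\|_q^\kappa .\tag{2}$$

The regularizer does not split in this way, and the $q$th root is not Lipschitz at zero. We therefore handle one scale at a time through the capped distance

$$\rho(u,v)=\min\{1,\|\boldsymbol\alpha_u-\boldsymbol\alpha_v\|_q\}.$$

**Lemma 3.** *For every $\mathbf A$ and every vertex $o$, there are $J=\lfloor\log_2n\rfloor+1$ admissible matrices $\mathbf B^1,\dots,\mathbf B^J$ such that, for all $u,v,j$,*

$$\|\boldsymbol\beta_v^j\|_q\le\Lambda\rho(v,o),\qquad \rho(u,v)=\min\Big\{1,\ \min_l\|\boldsymbol\beta^l_u-\boldsymbol\beta^l_v\|_q\Big\}.$$

A contraction argument removes the minimum over $l$, and integration over scales recovers the regularizer.

**Lemma 4.** *For a piece, with probability at least $1-n^{-4}$, every $\mathbf A$ satisfies*

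$$\Big|\sum_e\sigma_ew_e\rho(e)^q\Big|\le\tilde O(\eta)\sum_e\rho(e)^\kappa,\tag{3}$$

$$\Big|\sum_{e=(u,v)}\sigma_ew_e\|\boldsymbol\alpha_u-\boldsymbol\alpha_v\|_q\Big|\le\tilde O(\eta)\sum_{e=(u,v)}w_e\|\boldsymbol\alpha_u-\boldsymbol\alpha_v\|_q.\tag{4}$$

### The Ogre Rule

We now define the Oblivious Graph Reduction (Ogre) rule. Its use of expanders and its treatment of widely varying weights follow Benczúr and Karger (1996) and Spielman and Teng (2011).

**Definition 2.** *(Ogre Rule) Let $W=2^{\lceil(4q+6)\log_2n\rceil}$.*

1. *Class $i$ consists of the edges with $2^i\le w_e<2^{i+1}$. Let $\pi_i$ send each vertex to a representative of its component in the graph of edges of weight at least $2^iW$. Represent each class-$i$ edge $(u,v)$ by $(\pi_iu,\pi_iv)$ in a multigraph $\mathcal M_i$. Eliminate loops and call the other edges active.*
2. *Repeat $\lceil3\log_2n\rceil$ times. Split the active edges of the disjoint union of the $\mathcal M_i$ into rescaled pieces and $\tilde O(nd)$ leftover edges. Freeze the leftover edges. Eliminate each edge of a piece independently with probability $1/2$, and double its weight otherwise.*
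3. *Return the frozen edges with their original endpoints.*

**Theorem 3.** *Let $2\le q<\infty$ and $0<\varepsilon\le\frac12$. In $\tilde O(m+n)$ arithmetic operations and with high probability, one can compute either of the following reweighted subgraphs of $\mathcal G$.*

*(i) A subgraph with $\tilde O(n\varepsilon^{-q})$ edges that preserves $\sum_ew_e\psi(\|\boldsymbol\alpha_u-\boldsymbol\alpha_v\|_q^q)$ within $1\pm\varepsilon$. This holds simultaneously for all dimensions, all $\mathbf A$, and all concave non-decreasing $\psi$ with $\psi(0)=0$.*

*(ii) A subgraph with $\tilde O(np^{1-2/q}\varepsilon^{-2})$ edges that preserves $\Omega_{\mathcal G}$ within $1\pm\varepsilon$ on $\mathbb R^{n\times p}$.*

**Remarks on the Ogre rule.** *(1) The rule is applied once, and any solver can use its output. (2) Taking $\psi(t)=t^{1/q}$ in (i) gives $\Omega_{\mathcal G}$. For $q=2$, the same subgraph also preserves the Huber penalty and the concave fusion penalties, such as the capped norm. (3) By Lemma 1 and Theorem 1, the smaller of the two edge bounds is optimal up to polylogarithmic factors, provided that $\varepsilon$ is small and the bound is below $n^2$.*

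## Limits of Graph Reduction

To match the upper bounds, we must show that the square root in Lemma 1 is a real loss. We construct many graphs whose regularizers are close while their minimizers are much further apart. In this section $\lambda=1$.

### A Counting Principle

**Lemma 5.** *Let $\mathcal F$ be a family of at least two graphs on the same $N$ vertices. Let $K\ge2$ bound $N$, $p$, $R$, $1/\Gamma$ and all $\mu_i^{\pm1}$. Suppose that for any two members there is an $\mathbf X$ with $\|\mathbf X\|_\mu\le R$ at which their solutions are at $\mu$-distance at least $\Gamma$. Then for $\tau\le\Gamma/(5R)$, some member has $\Omega(\log|\mathcal F|/\log K)$ edges in every $\tau$-reduction.*

### The Anchored Construction

We take a dense bipartite graph and attach to each vertex a pendant *anchor* of larger multiplicity. The anchors nearly cancel the pull of the bipartite edges, so the regularizer is almost constant when the bipartite part is dilated. A small change of the weights then moves the solution a long way.

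**Lemma 6.** *Let $q\in[2,\infty]$, and let $p,r$ be positive integers with $k=pr$ sufficiently large. Put $\delta=p^{-1/q}r^{-1/2}$ and $L=\min\{r,6\log k\}^{1/2}$. There is a graph with multiplicities on $8k$ vertices for which every $\tau$-reduction in dimension $p$ with $\tau\le c\sqrt\delta/L^{3/2}$ has $\Omega(k^2/\log k)$ edges.*

### The Lattice Construction

With unit multiplicities, a long lattice takes the place of the anchors. It carries a large dual flow whose divergence is small.

**Lemma 7.** *Let $k$ be a sufficiently large integer and $d=2^k$. There is a graph on $N=2^{O(k^2)}$ vertices with unit multiplicities for which every $\tau$-reduction in dimension one with $\tau\le ck^{-3}d^{-1/4}$ has $\Omega(dN/k^2)$ edges.*

## Conclusion and Future Work

We determined, up to polylogarithmic factors, how many edges a data-independent reduction must keep to preserve the clusterpath of the GCC model with multiplicities. For unit multiplicities and $2<q<\infty$, our results only place the dimension-free exponent of $1/\tau$ between $4$ and $2q$. The logarithmic factors of the Ogre rule are large, and we have not evaluated it empirically. Closing that gap and removing these factors are natural next steps.

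## Supplementary Material

Symbols introduced inside a proof are local to it.

### Proof of Lemma 1

Let $\mathbf A$ and $\mathbf A'$ solve (1) for $\mathcal G$ and $\mathcal H$, and let $\Delta=\Omega_{\mathcal H}-\Omega_{\mathcal G}$. Optimality along the ray through $\mathbf A$ gives

$$\lambda\Omega_{\mathcal G}(\mathbf A)=\langle\mathbf X-\mathbf A,\mathbf A\rangle_\mu\le\tfrac14\|\mathbf X\|_\mu^2,$$

and the same bound holds for $\lambda\Omega_{\mathcal H}(\mathbf A')$. Adding the two strong convexity inequalities and using $\Omega_{\mathcal G}\le2\Omega_{\mathcal H}$, we get

$$\|\mathbf A-\mathbf A'\|_\mu^2\le\lambda\big(\Delta(\mathbf A)-\Delta(\mathbf A')\big)\le\varepsilon\lambda\big(\Omega_{\mathcal G}(\mathbf A)+2\Omega_{\mathcal H}(\mathbf A')\big)\le\varepsilon\|\mathbf X\|_\mu^2.\qquad\square$$

### Proof of Lemma 2

Let $M_{uv}$ be the sum of $\sigma_ew_e$ over the edges joining $u$ and $v$, and let $T_{uv}=M_{uv}/\deg(u)$. For functions on the vertices, $L_r$ refers to the measure $\deg$.

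For symmetric $N\times N$ matrices $S_e$, Tropp (2012) proves

$$\Pr\Big(\Big\|\sum\sigma_eS_e\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2}{2\|\sum S_e^2\|}\Big).$$

The matrix with entries $M_{uv}/\sqrt{\deg(u)\deg(v)}$ is such a sum, and its $\sum S_e^2$ is diagonal with entries at most $4/d$. Combining this with Hoeffding's inequality for the row sums, with probability at least $1-n^{-20}$ we have

$$\|T\|_{L_2\to L_2}\le\zeta,\qquad\|T\mathbf 1\|_\infty\le\min\{2,\zeta\},\qquad\zeta=O\big(\sqrt{\log n/d}\big).$$

Since $\|T\|_{L_\infty\to L_\infty}\le2$, Riesz–Thorin interpolation gives $\|T\|_{L_q\to L_q}\le2\zeta^{2/q}$.

For real $a,b$ with $ab\neq0$,

$$|a-b|^q=|a|^q+|b|^q+\big(|a|^{q-1}|b|+|a||b|^{q-1}\big)\,h_{\operatorname{sign}(ab)}(\log|a|-\log|b|),$$

where

$$h_\pm(x)=\frac{|1\mp e^x|^q-1-e^{qx}}{e^x+e^{(q-1)x}}.$$

When $ab=0$ the last term is absent. The functions $h_\pm$ are even and continuously differentiable. For $q=2$ they are constant. For $q>2$, the function $h_\pm\pm q$ and its derivative are $O(e^{-\min\{1,q-2\}|x|})$, so its Fourier transform is integrable. In both cases $h_\pm(x)=\int e^{\mathrm i\xi x}\,d\nu_\pm(\xi)$ for measures of total variation $O(1)$.

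Fix a column $b$ of $\mathbf B$ and apply the identity to $\sum_e\sigma_ew_e|b_u-b_v|^q$. The first two terms contribute at most $\min\{2,\zeta\}\|b\|_{L_q}^q$ in absolute value. The last contributes

$$\sum_{s,s'=\pm}\int\sum_u\deg(u)f(u)\,(Tg)(u)\,d\nu_{ss'}(\xi),$$

where $f=|b|^{q-1+\mathrm i\xi}$ on $\{\operatorname{sign}b=s\}$, $g=|b|^{1-\mathrm i\xi}$ on $\{\operatorname{sign}b=s'\}$, and both vanish elsewhere. By Hölder's inequality, this is bounded both by $O(\zeta^{2/q})\|b\|_{L_q}^q$ and by $O(\zeta)\,\|b\|_{L_2}\,\||b|^{q-1}\|_{L_2}$.

Summing the first bound over the columns proves (2) in the dimension-free regime. Summing the second and using Cauchy–Schwarz gives

$$O(\zeta)\Big(\sum_v\deg(v)\|\boldsymbol\beta_v\|_2^2\Big)^{1/2}\Big(\sum_v\deg(v)\|\boldsymbol\beta_v\|_{2q-2}^{2q-2}\Big)^{1/2}.$$

In the $p$-dimensional regime, admissible rows satisfy

$$\|\boldsymbol\beta\|_2\le(p+1)^{1/2-1/q}\|\boldsymbol\beta\|_q,\quad\|\boldsymbol\beta\|_{2q-2}^{2q-2}\le\Lambda^{2q-4}\|\boldsymbol\beta\|_q^2,\quad\|\boldsymbol\beta\|_q^q\le\Lambda^{q-2}\|\boldsymbol\beta\|_q^2.$$

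This proves (2) in that regime too. $\square$

### Proof of Lemma 3

We use ball growing (Awerbuch and Peleg 1990) for the distance $\|\boldsymbol\alpha_u-\boldsymbol\alpha_v\|_q$, with closed balls $B(z,r)$. Initially all vertices other than $o$ are *unserved*.

In round $j$, let $S$ consist of $o$ and the unserved vertices. Pick $z\in S$, starting with $z=o$, and take the least integer $r\ge0$ such that

$$|S\cap B(z,2r+2)|<2\,|S\cap B(z,2r)|.$$

Then $r\le\log_2n$. Call $S\cap B(z,2r)$ a *core* with center $z$, and declare its vertices served. Delete $B(z,2r+2)$ from $S$ and repeat until $S$ is empty. The cores contain more than half of the initial $S$, so the number of unserved vertices at least halves. After $J$ rounds, every vertex has been in a core.

The cores of one round are more than 2 apart, so their open 1-neighborhoods are disjoint. Use these neighborhoods as cells, and make every other vertex a singleton cell centered at itself. For $v$ in a cell with center $z$, let $\boldsymbol\beta_v^j$ be $\boldsymbol\alpha_v-\boldsymbol\alpha_z$ followed by a label. The label is zero for the cell of $o$, and is a different standard basis vector for each other cell.

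These rows are admissible. If $\rho(v,o)<1$, then $v$ lies in the cell of $o$ and $\|\boldsymbol\beta_v^j\|_q=\rho(v,o)$. This gives the first claim.

Distances inside a cell are unchanged, and rows in different cells are at distance at least 1. If $\rho(u,v)<1$, then $u$ and $v$ share a cell in any round in which $u$ lies in a core. This gives the second claim. $\square$

### Proof of Lemma 4

Write $S(\mathbf A)=\sum_e\rho(e)^\kappa$. By Cheeger's inequality, after $t=O(\phi^{-2}\log n)$ steps of the lazy random walk, every transition probability is at least half the stationary probability. For the stationary walk $(V_i)$, the triangle inequality gives $\mathbb E\rho(V_0,V_t)^\kappa\le t^\kappa\,\mathbb E\rho(V_0,V_1)^\kappa$. Hence some vertex $o$ satisfies

$$\sum_v\deg(v)\rho(v,o)^\kappa\le2t^\kappa S(\mathbf A).$$

For each $\mathbf A$, fix such an $o$ and the matrices of Lemma 3. Put

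$$Y_e(\mathbf A)=w_e\rho(e)^q,\qquad Y_{ej}(\mathbf A)=w_e\|\boldsymbol\beta_u^j-\boldsymbol\beta_v^j\|_q^q\quad\text{for }e=(u,v).$$

There is an $\eta'=\tilde O(\eta)$, with $\eta'\ge1/n$, such that whenever the sign vectors $\sigma^1,\dots,\sigma^J$ all satisfy (2),

$$\sum_{e,j}\sigma_e^jY_{ej}(\mathbf A)\le\eta'S(\mathbf A)\quad\text{for all }\mathbf A.\tag{5}$$

Next we use the contraction argument of Maurer (2016). Since $Y_e=\min\{w_e,\min_jY_{ej}\}$, independent uniform signs $\sigma_e^j$ satisfy

$$|Y_e(\mathbf A)-Y_e(\mathbf A')|\le\max_j|Y_{ej}(\mathbf A)-Y_{ej}(\mathbf A')|\le\mathbb E\Big|\sum_j\sigma_e^j\big(Y_{ej}(\mathbf A)-Y_{ej}(\mathbf A')\big)\Big|.$$

For any function $f$ that is bounded above, it follows that

$$\begin{aligned}2\,\mathbb E\sup_{\mathbf A}[\sigma_eY_e+f]&=\sup_{\mathbf A,\mathbf A'}\big[Y_e(\mathbf A)-Y_e(\mathbf A')+f(\mathbf A)+f(\mathbf A')\big]\\&\le\mathbb E\sup_{\mathbf A,\mathbf A'}\Big[\sum_j\sigma_e^j\big(Y_{ej}(\mathbf A)-Y_{ej}(\mathbf A')\big)+f(\mathbf A)+f(\mathbf A')\Big]\\&=2\,\mathbb E\sup_{\mathbf A}\Big[\sum_j\sigma_e^jY_{ej}+f\Big].\end{aligned}$$

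The absolute value was dropped by exchanging $\mathbf A$ and $\mathbf A'$.

Let $Z(\sigma)=\sup_{\mathbf A}[\sum_e\sigma_eY_e-\eta'S]$, which is non-negative because $\mathbf A=\mathbf 0$ is allowed. Applying the last inequality to one edge at a time gives

$$\mathbb EZ\le\mathbb E\sup_{\mathbf A}\Big[\sum_{e,j}\sigma_e^jY_{ej}-\eta'S\Big]\le Jn^{-20}\cdot2Jn^2(2\Lambda)^q\le n^{-10},$$

by (5) and Lemma 2. By Markov's inequality, $Z(\sigma)$ and $Z(-\sigma)$ are both at most $\eta'$ with probability at least $1-n^{-4}$. On this event, $|\sum_e\sigma_eY_e|\le2\eta'S$ whenever $S\ge1$.

If $0<S(\mathbf A)<1$, choose $x>1$ with $x^\kappa S(\mathbf A)=1$. No edge of $x\mathbf A$ is longer than 1, so $S(x\mathbf A)=1$ and

$$\Big|\sum_e\sigma_eY_e(\mathbf A)\Big|\le2\eta'x^{-q}\le2\eta'S(\mathbf A).$$

The case $S=0$ is trivial, and (3) follows.

Finally, $\int_0^\infty\min\{1,y/x\}^\kappa dx=\kappa y/(\kappa-1)$, and the same identity holds with $q$ in place of $\kappa$. Applying (3) to $\mathbf A/x$ and integrating over $x$ gives (4). $\square$

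### Proof of Theorem 3

Take $d=\varepsilon^{-q}\log^Cn$ for (i) and $d=p^{1-2/q}\varepsilon^{-2}\log^Cn$ for (ii), with $C$ large. If $d>n$ or $n$ is below a constant, return $\mathcal G$. Otherwise $\varepsilon\ge1/n$, and we apply the Ogre rule.

*Size and time.* Let $\mathrm{comp}(x)$ count the components of the graph of edges of weight at least $x$. Then $\mathcal M_i$ has at most $2(\mathrm{comp}(2^iW)-\mathrm{comp}(2^i))$ non-isolated vertices. These numbers sum to at most $2n\log_2W$. So we may take the disjoint union to have $N=O(n\log n)$ vertices, padded so that $N\ge n$. It is computed by sorting and union–find.

Given a multigraph with $m'$ edges, the algorithm of Saranurak and Wang (2019, Theorem 1.2) runs in time $O(m'\log^4m'/\phi)$. With high probability, it partitions the vertices into sets that induce conductance at least $\phi$, with $O(\phi m'\log^3m')$ edges between the sets.

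Add $\ell=\lceil d/\phi\rceil$ loops at every vertex. While more than $N\ell$ active edges are unassigned, run this algorithm on those edges and the loops. For small $c$, at least half of those edges fall inside the sets, and we assign them. Removing the loops does not decrease conductance. The singleton cuts show that in a set with at least two vertices, every vertex retains degree at least $\phi\ell\ge d$. Each such set lies in one $\mathcal M_i$, and its edges have been doubled equally often. It is therefore a rescaled piece.

This implements Step 2 in nearly linear time, with $\tilde O(nd)$ frozen edges in total. With probability at least $1-1/n$, no edge is active at the end.

*Accuracy.* Let $\tilde w$ be the final weights. Take $(y,\gamma)=(\rho,q)$ for (i). For (ii), take $y(u,v)=\|\boldsymbol\alpha_u-\boldsymbol\alpha_v\|_q$ and $\gamma=1$. For a class-$i$ edge $e=(u,v)$, put $y'(e)=y(\pi_iu,\pi_iv)$.

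With high probability, Lemma 4 holds for all $\tilde O(n^2)$ pieces. Each round then changes $\sum w_ey'(e)^\gamma$ by a factor $1\pm\tilde O(\eta)$. For large $C$, and for all $\mathbf A$,

$$\sum_e\tilde w_ey'(e)^\gamma=(1\pm\varepsilon/2)\sum_ew_ey'(e)^\gamma .$$

For an edge of class $i$, the triangle inequality gives $|y(e)-y'(e)|\le2n\max\{y(f):w_f\ge2^iW\}$, where an empty maximum is zero. Since $\tilde w_e\le2n^3w_e$,

$$\sum_e(w_e+\tilde w_e)|y(e)-y'(e)|^\gamma\le\sum_i6n^52^i(2n)^\gamma\sum_{f:\,w_f\ge2^iW}y(f)^\gamma\le n^{-2\gamma}\sum_fw_fy(f)^\gamma .$$

By Minkowski's inequality, replacing $y'$ by $y$ adds a relative error $O(n^{-2})\le\varepsilon/2$.

This proves (ii). After rescaling $\mathbf A$, it also proves (i) for every function $\psi(t)=\min\{t,x\}$ with $x>0$. On any finite set of arguments, a concave non-decreasing $\psi$ with $\psi(0)=0$ agrees with a non-negative combination of these functions. $\square$

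### Proof of Lemma 5

We first discretize an arbitrary graph $\mathcal H$ for data with $\|\mathbf X\|_\mu\le K$.

Suppose that an edge $(u,v)$ has length $\ell>0$ at the optimum. In each coordinate, apply to all rows the 1-Lipschitz map that collapses the interval between the entries of $\boldsymbol\alpha_u$ and $\boldsymbol\alpha_v$, fixes smaller values, and translates larger ones. No edge gets longer, the edge $(u,v)$ gets length zero, and each row moves by at most $p\ell$. The optimum has entries of size $K^{O(1)}$, so the quadratic term grows by at most $K^{O(1)}\ell$.

Thus, for a suitable constant $C$, every edge of weight at least $K^C$ has length zero at the optimum. Raising the weight of such an edge leaves the optimum unchanged. Hence capping all weights at $K^C$ changes no solution.

Next, round the weights to multiples of $K^{-C'}$. This changes the objective by a function with Lipschitz constant $K^{O(1)-C'}$. By strong convexity, the solution moves by at most $\Gamma/5$ when $C'$ is large.

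Suppose that every member of $\mathcal F$ has a $\tau$-reduction with at most $h$ edges. There are $K^{O(h)}$ discretized graphs of that size. If two members shared one, their solutions would be within $4\Gamma/5$ whenever $\|\mathbf X\|_\mu\le R$, contrary to the hypothesis. So $|\mathcal F|\le K^{O(h)}$. $\square$

### Proof of Lemma 6

Put $t=p^{-1/q}$, $\bar t=1/(pt)$, $M=pt^2$ and $\theta=\delta/L$. Then

$$\bar t\le t,\qquad p\bar t^2=1/M,\qquad M=\delta^2k\ge1,\qquad\delta L\le1.$$

*Edge geometry.* For a sign $s$ and $\mathbf y\in\{\pm1\}^p$, the length $\ell_\omega=\|s\mathbf e_j-t\mathbf y\|_q$ depends only on $\omega=sy_j$. The norm has a subgradient at this vector of the form

$$\mathbf g=a_\omega s\mathbf e_j-b_\omega\bar t\,(\mathbf y-y_j\mathbf e_j).\tag{6}$$

The coefficients are as follows.

- If $p\ge2$ and $q<\infty$, then $\ell_\omega^q=(1-\omega t)^q+1-1/p$, $a_\omega=((1-\omega t)/\ell_\omega)^{q-1}$ and $b_\omega=\ell_\omega^{1-q}$.
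- If $p\ge2$ and $q=\infty$, then $(a_-,b_-)=(1,0)$ and $(a_+,b_+)=(0,p/(p-1))$.
- If $p=1$, then $a_-=1$ and $a_+=b_\pm=0$.

In every case,

$$0\le a_+\le a_-\le1,\quad 0\le b_\pm=O(1),\quad|a_+-a_-|+|b_+-b_-|=O(t),\quad\ell_--\ell_+\ge t/2.$$

In the first case, the last inequality holds because $x\mapsto((1+x)^q+1-1/p)^{1/q}$ is increasing and convex on $[-1,1]$, with derivative at least $1/2$ at zero.

*The graphs.* There are inner vertices $u^\pm$ on the left and $v^\pm$ on the right, for $u,v\in[k]$. Each inner vertex has one pendant anchor. Left anchors have multiplicity 1 and right anchors have multiplicity $1/M$. An inner vertex has $\theta$ times the multiplicity of its anchor. The left and right pendant edges have weights

$$c_1=a_++a_-,\qquad c_2=(a_--a_+)t+(b_++b_-)(1-1/p).$$

For $\sigma\in\{\pm1\}^{k\times k}$, the graph $\mathcal G_\sigma$ joins every left inner vertex to every right inner vertex with weight $1/k$, except that $(u^+,v^+)$ has weight $(1+\sigma_{uv})/k$.

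At least half of all sign matrices have operator norm $O(\sqrt k)$. A greedy choice gives $2^{\Omega(k^2)}$ of them that pairwise differ in at least $k^2/4$ entries. These define the family. Fix two of them, $\sigma$ and $\sigma'$, and let $Q=\sigma'-\sigma$.

*Choosing a test.* Split $[k]$ into $p$ blocks of size $r$, and let $j(u)$ be the block of $u$. For uniform signs $s_u$, put

$$z_{vj}=\sum_{u:\,j(u)=j}Q_{uv}s_u.$$

We have $\mathbb E\|z\|_F^2=\|Q\|_F^2\ge k^2$, while $\|z\|_F^2=O(k^2)$ always. So $\|z\|_F^2\ge k^2/2$ with constant probability. With probability $1-O(1/k)$, all $|z_{vj}|\le2L\sqrt r$. This is trivial if $L^2=r$, and follows from Hoeffding's inequality otherwise. Also,

$$\mathbb E\sum_{j\ne l}\langle z_{\cdot j},z_{\cdot l}\rangle^2\le\|QQ^T\|_F^2=O(k^3).$$

By Markov's inequality, we can fix $s$ with the first two properties and with this sum $O(k^3)$.

Now draw independent signs $y_{vj}$ with means $z_{vj}/(2L\sqrt r)$. The sum $\sum y_{vj}z_{vj}$ has mean at least $k^2/(4L\sqrt r)$ and variance $O(k^2)$. For $j\ne l$, we have $\mathbb E\langle y_{\cdot j},y_{\cdot l}\rangle^2\le k+\langle z_{\cdot j},z_{\cdot l}\rangle^2/r^2$. By the Chebyshev and Markov inequalities, we can fix $y$ such that

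$$\Big|\sum_{v,j}y_{vj}z_{vj}\Big|=\Omega\Big(\frac{k^2}{L\sqrt r}\Big),\qquad\sum_{j\ne l}\langle y_{\cdot j},y_{\cdot l}\rangle^2=O(p^2k).\tag{7}$$

Let $\mathbf A$ place $u^\pm$ at $\pm s_u\mathbf e_{j(u)}$, place $v^\pm$ at $\pm t\mathbf y_v$, and place each anchor at twice the position of its inner vertex. Define $\mathbf Y^\sigma\in\partial\Omega_{\mathcal G_\sigma}(\mathbf A)$ by using (6) on the inner edges, and the dual unit vectors $\pm s_u\mathbf e_{j(u)}$ and $\pm\bar t\mathbf y_v$ on the pendant edges. Write $\mathbf Y^\sigma=\mathbf Y^0+\mathbf F^\sigma$, where $\mathbf F^\sigma$ is linear in $\sigma$. Let $\|\cdot\|_*$ be the norm dual to $\|\cdot\|_\mu$, which weights squared row norms by $1/\mu_i$.

*Bounding $\mathbf Y^0$.* At a right inner vertex placed at $t\mathbf y$, sum (6) over all $j$ and both signs $s$. The inner edges contribute exactly $c_2\bar t\mathbf y$, and the pendant edge cancels this.

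At a left inner vertex placed at $s\mathbf e_j$, the inner edges contribute $c_1s$ in coordinate $j$, which the pendant edge also cancels. In a coordinate $l\ne j$, they contribute

$$-s(b_+-b_-)\,\bar t\,\langle y_{\cdot j},y_{\cdot l}\rangle/k=O\big(|\langle y_{\cdot j},y_{\cdot l}\rangle|/(pk)\big).$$

By (7), the squares of these entries sum to $O(r/k)=O(1)$ over all left inner vertices. The anchor rows contribute $O(k)$ to $\|\mathbf Y^0\|_*^2$. Therefore $\|\mathbf Y^0\|_*^2=O(k+1/\theta)$.

*Bounding $\mathbf F^\sigma$.* Its row at $u^+$ is $\frac1k\sum_v\sigma_{uv}\mathbf g_{uv}$, its row at $v^+$ is $-\frac1k\sum_u\sigma_{uv}\mathbf g_{uv}$, and its other rows vanish. Write

$$\mathbf g_{uv}=a_+s_u\mathbf e_{j(u)}-b_+\bar t\mathbf y_v+\mathbf r_{uv}.$$

The remainder depends on $u$ only through the *group* $(j(u),s_u)$. Its entry $j(u)$ is $O(t)$ and its other entries are $O(1/p)$, so $\|\mathbf r_{uv}\|_2=O(t)$. We bound sums of squared row norms using $\|\sigma\|=O(\sqrt k)$.

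On the left, the first term gives $O(1)$ and the second gives $O(1/M)$. The remainder gives $O(t^2)$ for each of at most $2p$ groups. The total is $O(M)$.

On the right, the second term gives $O(1/M)$. For fixed $v$, form the matrix with one row per group, equal to the first term plus the remainder. Its absolute row and column sums are $O(1)$, so its operator norm is $O(1)$. These two terms therefore give at most

$$O(k^{-2})\sum_{\text{groups }P}\|\sigma^T\mathbf 1_P\|_2^2=O(1).$$

Since $M/\theta=\delta Lk\le k$, we conclude that

$$\|\mathbf F^\sigma\|_*^2=O(M/\theta)=O(\delta Lk),\qquad\|\mathbf Y^\sigma\|_*^2=O(k).\tag{8}$$

The same bounds hold for $\sigma'$.

*Separation.* Put $\mathbf X=\mathbf A+\operatorname{diag}(\mu)^{-1}\mathbf Y^\sigma$. Then $\mathbf A$ is the exact solution for $\mathcal G_\sigma$, and $\|\mathbf X\|_\mu=O(\sqrt k)$. Let $f$ be the objective of $\mathcal G_{\sigma'}$ at $\mathbf X$, with minimizer $\mathbf A'$. The matrix $\mathbf E=\mathbf F^{\sigma'}-\mathbf F^\sigma$ lies in $\partial f(\mathbf A)$.

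Let $\mathbf D$ equal $\mathbf A$ on the inner vertices and zero on the anchors. Every edge length is affine along $\mathbf A+x\mathbf D$ for $|x|\le1$, and $\|\mathbf D\|_\mu^2=4\theta k$. Hence

$$f(\mathbf A+x\mathbf D)=f(\mathbf A)+x\langle\mathbf E,\mathbf D\rangle+2\theta kx^2,$$

where

$$\langle\mathbf E,\mathbf D\rangle=\frac{\ell_++\ell_-}{2k}\sum_{u,v}Q_{uv}-\frac{\ell_--\ell_+}{2k}\sum_{v,j}y_{vj}z_{vj}.$$

Replacing $y$ by $-y$ preserves (7). For one of these two choices, $|\langle\mathbf E,\mathbf D\rangle|=\Omega(tk/(L\sqrt r))=\Omega(\theta k)$. Taking $x$ to be a small constant of the appropriate sign gives

$$\Omega(\theta k)\le f(\mathbf A)-f(\mathbf A')\le\|\mathbf E\|_*\,\|\mathbf A-\mathbf A'\|_\mu .$$

By (8), $\|\mathbf A-\mathbf A'\|_\mu=\Omega(\sqrt{\delta k}/L^{3/2})$. Lemma 5, with $R=O(\sqrt k)$ and $K=k^{O(1)}$, completes the proof. $\square$

### Proof of Lemma 7

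*The graphs.* Let $L=\lceil d^{1/4}\rceil$. The vertices are the points $v=(v_0,\dots,v_k)$ of $\{0,\dots,L\}^{k+1}$, so $N=(L+1)^{k+1}$. On $\mathbb Z^{k+1}$, define

$$h(v)=\max\{0,\ \min_i\min\{v_i,L-v_i\}\}.$$

For $x\in\{0,1\}^k$, put $g_x=(1,x)$. Give the edge $(v,v+g_x)$ the base weight $Lh(v)/d$. Both endpoints are vertices whenever this weight is positive.

Let $\mathcal C$ be the set of vertices with $v_0$ even and $h(v)\ge L/(8k)$. A union bound over the coordinates gives $|\mathcal C|\ge N/5$. Put $\xi=1/(8k\sqrt d)$. Given signs $\sigma_{vx}$ for $v\in\mathcal C$, obtain $\mathcal G_\sigma$ by adding $\xi\sigma_{vx}$ to the weight of $(v,v+g_x)$. These base weights are at least $L^2/(8kd)\ge\xi$, so no weight becomes negative. Each vertex meets at most $d$ perturbed edges.

*The tests.* For $\theta\in\{0,1\}^k$ and $0\le i\le k$, let

$$a(v)=2\sum_{l=1}^k\theta_lv_l-(2i-1)v_0 .$$

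The increment of $a$ along $g_x$ is an odd integer. Its sign $s_{\theta i}(x)$ is positive exactly when $\langle\theta,x\rangle\ge i$. The gradient of $\Omega_{\mathcal G_\sigma}$ at $a$ is $Y^0+F^\sigma$, where

$$Y^0(v)=\frac Ld\sum_xs_{\theta i}(x)\big(h(v-g_x)-h(v)\big)$$

and $F^\sigma$ is linear in $\sigma$. For $v\in\mathcal C$, we have $F^\sigma(v)=-\xi\sum_x\sigma_{vx}s_{\theta i}(x)$. Since $|Y^0|\le L$ and $|a|\le4kL$, the data $X=a+Y^0$ satisfy $\|X\|_2\le5kL\sqrt N$.

For random $\sigma$, each $F^\sigma(v)$ is $\xi$ times a sum of at most $d$ independent signs. It exceeds $1/4$ in absolute value with probability at most $2e^{-2k^2}$. So at least half of all $\sigma$ satisfy $\|F^\sigma\|_\infty\le1/4$ for every test.

For such a $\sigma$, the vector $a-F^\sigma$ has the same increment signs as $a$, and hence the same gradient of the regularizer. It is therefore the exact solution for $\mathcal G_\sigma$ at $X$. Greedily choose $2^{\Omega(dN)}$ such sign vectors that pairwise differ in at least a quarter of their entries.

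*Separation.* Let $Q$ be the difference of two chosen sign vectors. By Parseval's identity, some $\theta$ satisfies

$$\sum_{v\in\mathcal C}\Big(\sum_xQ_{vx}(-1)^{\langle\theta,x\rangle}\Big)^2\ge\|Q\|_F^2\ge d|\mathcal C|.$$

Moreover, $s_{\theta0}\equiv1$ and

$$(-1)^{\langle\theta,x\rangle}=1+\sum_{i=1}^k(-1)^i\big(s_{\theta i}(x)+1\big).$$

Thus this character is a combination of $s_{\theta0},\dots,s_{\theta k}$ with coefficients of absolute value at most one. By the triangle inequality, one of these tests separates the two solutions by at least

$$\xi\sqrt{d|\mathcal C|}/(k+1)=\Omega(\sqrt N/k^2).$$

Apply Lemma 5 with $R=5kL\sqrt N$ and $K=2^{O(k^2)}$. $\square$

### Proofs of Theorems 1 and 2

*Upper bounds.* By Lemma 1, it suffices to preserve the regularizer with $\varepsilon=\tau^2$. Keeping $\mathcal G$ costs at most $n^2$ edges.

For $q\le2$, the $\ell_q$ distances among finitely many points are squared Euclidean distances (Schoenberg 1938). The regularizer is therefore a sum of values of the Laplacian quadratic form. Batson, Spielman, and Srivastava (2012) preserve this form within $1\pm\varepsilon$ by a reweighted subgraph with $O(n/\varepsilon^2)$ edges.

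For $2<q<\infty$, use the better part of Theorem 3.

For $q=\infty$, Jambulapati et al. (2023, Theorem 1.1) approximate any sum of seminorms on $\mathbb R^N$ within $1\pm\varepsilon$ by $O(\varepsilon^{-2}N\log(N/\varepsilon)\log^{2.5}N)$ reweighted terms. Take $N=np$. We may assume $p\tau^{-4}\le n$, so the logarithmic factors are polylogarithmic in $n$.

*Lower bounds.* Zero columns of $\mathbf X$ remain zero in the solution. A reduction in dimension $p$ is thus also one in every smaller dimension. A reduction of a disjoint union restricts to a reduction of each part, as one sees by taking data supported on that part. So from a hard graph on $N\le n$ vertices, we may take $\lfloor n/N\rfloor$ copies and add isolated vertices.

For Theorem 2, take the largest $k$ with $\tau\le ck^{-3}2^{-k/4}$. Then $k=\Theta(\log(1/\tau))$ and $2^k=\Omega(\tau^{-4}k^{-12})$. Lemma 7 gives $\Omega(n\tau^{-4}k^{-14})$ edges.

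For Theorem 1, all the norms coincide in dimension one, so we may assume $q\ge2$. A matching with unit multiplicities needs all $\lfloor n/2\rfloor$ of its edges when $\tau<1$: place opposite values at the ends of an omitted edge and take $\lambda$ large. This settles every case in which $d^*(\tau)$ is polylogarithmic, including bounded $n$.

Put $\tau'=C\tau\log n$ with $C$ large, and read $\tau'^{-2q}$ as $\infty$ when $q=\infty$. If $\tau'<1$, choose

$$p'=\big\lfloor\min\{p,\ n/8,\ \tau'^{-2q}\}\big\rfloor,\qquad r=\big\lfloor\min\{n/(8p'),\ p'^{-2/q}\tau'^{-4}\}\big\rfloor .$$

Both are at least 1. The number $k=p'r$ satisfies $8k\le n$ and $k=\Omega(d^*(\tau'))$, and $d^*(\tau')$ is within a polylogarithmic factor of $d^*(\tau)$. Also $\delta=p'^{-1/q}r^{-1/2}\ge\tau'^2$. If $k$ is bounded, the matching suffices. Otherwise Lemma 6 applies in dimension $p'$, and its copies need $\Omega(nk/\log k)$ edges.

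If $\tau'\ge1$ and $q<\infty$, then $d^*(\tau)$ is polylogarithmic. If $\tau'\ge1$ and $q=\infty$, take $r=1$ and $k=p'=\min\{p,\lfloor n/8\rfloor\}$, so that $d^*(\tau)=\tilde O(k)$. If $k$ is bounded, the matching again suffices. Otherwise $\delta=L=1$, so Lemma 6 applies for all $\tau\le\tau_0$ and gives $\Omega(nk/\log k)$ edges. $\square$
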